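\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myCor}[myDefn]{Corollary}
\newtheorem{myTheorem}[myDefn]{Theorem}
\def\R{\mathbb{R}}
\def\nn{\mathrm{n}}
\def\A{\mathrm{A}}
\def\e{\mathrm{e}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\WW{\mathrm{W}}
\def\CC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\GD{\Gamma_{\mathrm{D}}}
\def\GS{\Gamma_{\mathrm{S}}}
\def\GC{\Gamma_{\mathrm{C}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Under a generic load, the Signorini contact problem is shape differentiable at every piecewise smooth shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
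\begin{document}
\maketitle

\begin{abstract}
The solution to the Signorini problem of linear elasticity has directional derivatives with respect to the shape. They may be nonlinear in the direction, which obstructs the adjoint method. We prove that a generic volume force removes this obstruction at all piecewise smooth shapes at once. In dimensions two and three, and for every integer $s\geq1$, there is a dense $G_\delta$ set of forces in $\HH^s$ for which strict complementarity holds for every anisotropic material and every piecewise $\CC^{s+6}$ shape. At each of these shapes, optimal ones included, the solution is strictly Fr\'echet differentiable with respect to the shape, and every $\CC^1$ cost functional has a shape gradient given by one linear adjoint problem. The proof relies on capacity theory and linear elliptic estimates. It needs no monotonicity formula, no maximum principle and no regularity of the solution.
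\end{abstract}

\textbf{Keywords:} Shape optimization, Signorini unilateral conditions, anisotropic elasticity, strict complementarity, capacity, Baire category, adjoint problem.

\medskip
\noindent\textbf{AMS Classification:} 49Q10, 49Q12, 49J40, 35J86, 74M15.

\section{Introduction}

\paragraph{Motivation.}
Consider an elastic body in frictionless contact with a rigid foundation. When its shape is perturbed, its displacement has a \textit{conical} derivative, which solves a variational inequality \cite{MIG,SZ}. Jacob de Cordemoy \cite{JDC} showed that, under regularity assumptions, this inequality is a new Signorini problem. Its unilateral conditions are located on the \textit{weak contact set}, where the body touches the foundation without pressing on it. For the energy functional the resulting nonlinearity cancels, and \cite{JDC} obtains a shape gradient. For other cost functionals there is no such cancellation, and the definition of an adjoint problem is raised there as a question for future research.

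This difficulty is the usual reason for penalizing or smoothing the contact law (see, e.g., \cite{CD,CKC,MAJ}). Differentiability at most shapes does not resolve it, because a nonsmooth function may well attain its minimum at a kink. This does occur for discrete structures in unilateral contact \cite{HKP}. What optimization requires is differentiability at \emph{every} admissible shape.

\paragraph{Novelties compared with existing literature.}
The conical derivative is linear under \textit{strict complementarity}, that is, when the weak contact set is negligible in the sense of capacity. For the classical obstacle problem, Rauls and Wachsmuth \cite{RW} proved that this condition is equivalent to Gateaux differentiability with respect to the force. On one fixed domain, Gateaux differentiability holds for a dense set of forces \cite{MIG}, but this set depends on the domain.

For the scalar Signorini problem, the size of the weak contact set can be approached through the structure of the free boundary \cite{FS,GP}, which is known to improve for generic data \cite{FR,FT}. These works rely on Almgren's frequency formula, and the generic results also use the comparison principle. Part of the theory carries over to isotropic bodies with a flat boundary \cite{AND,RS}. Neither tool is available for a general elastic material.

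The main novelty of the present paper is the order of the quantifiers: one set of forces serves all materials and all piecewise smooth shapes. To the best of our knowledge, no statement that is uniform in the shape was known, even for the scalar problem. We also prove, for arbitrary anisotropy and smooth data, that strict complementarity can fail only at points where the gap and the pressure both vanish to infinite order.

\paragraph{Description of the shape optimization problem and methodology.}
Let $d\in\{2,3\}$. Let $\mathcal A$ be the set of constant stiffness tensors which have the usual minor and major symmetries and are positive definite on symmetric matrices. A \textit{shape} is a bounded connected Lipschitz open set $\Omega\subset\R^d$, together with a measurable partition $\Gamma=\GD\cup\GS$ of its boundary in which $\GD$ has positive measure. Given $\A\in\mathcal A$ and a force $f$, let $u_\Omega$ be the weak solution to
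\begin{equation}\tag{SP}\label{SP}
\left\{\begin{array}{rcll}
-\dv(\A\e(u))&=&f&\text{in }\Omega,\\
u&=&0&\text{on }\GD,\\
\sigma_\tau(u)&=&0&\text{on }\GS,\\
u_\nn\leq0,\ \sigma_\nn(u)\leq0\ \text{ and }\ u_\nn\sigma_\nn(u)&=&0&\text{on }\GS.
\end{array}\right.
\end{equation}
Here $\e(u)$ is the symmetric gradient, $\nn$ is the outward unit normal, $u_\nn:=u\cdot\nn$, and $\sigma_\nn(u)$, $\sigma_\tau(u)$ are the normal and tangential parts of $\A\e(u)\nn$. As in \cite{JDC}, one minimizes a cost $\mathcal J(\Omega)$ with $\GD$ and $|\Omega|$ prescribed. We allow $\mathcal J$ to be any $\CC^1$ function of the shape and of $u_\Omega$.

Suppose that strict complementarity fails. Then there is a set of contact points, of positive capacity, at which the region under pressure is thin in the sense of Wiener's criterion. At each scale around such a point, we subtract from $u_\Omega$ the displacement generated by the nearby pressure. Thinness makes the errors summable over the scales, so the gap $-u_\nn$ has a Taylor expansion. The points where this expansion is nonzero lie on countably many Lipschitz graphs of dimension $d-2$, and these have zero capacity. At the remaining points we obtain an inequality which a small, rapidly oscillating force violates, uniformly in the shape. Baire's theorem then concludes.

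Several classical ideas enter this scheme. The order-by-order expansion goes back to Hartman and Wintner \cite{HW}. Its use for covering zero sets follows Caffarelli and Friedman \cite{CF} (see also \cite{GP}). The link between Sobolev functions and thinness is standard in potential theory \cite{AH}, and the oscillating perturbation is the device of the Banach--Mazurkiewicz theorem on nowhere differentiable functions.

\paragraph{Main theoretical results.}
Piecewise $\CC^N$ shapes and strict complementarity are defined in Subsection~\ref{frame}. Corners and edges are allowed.
\begin{enumerate}
\item[(i)] For every integer $s\geq1$ there is a dense $G_\delta$ set $\mathcal F_s\subset\HH^s(\R^d,\R^d)$ such that, for all $f\in\mathcal F_s$, all $\A\in\mathcal A$ and all piecewise $\CC^{s+6}$ shapes, the solution to \eqref{SP} is strictly complementary. The same holds for the force $f_0+tf$, for all $f_0\in\CC^{s+3}(\R^d,\R^d)$ and all $t\neq0$ (Theorem~\ref{generic}). Thus one perturbation, of arbitrarily small amplitude, serves all smooth forces, gravity included.
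\item[(ii)] At each of these shapes the solution is strictly Fr\'echet differentiable with respect to the shape, and its material derivative solves a linear problem (Theorem~\ref{strict}). The cost $\mathcal J$ has a shape gradient given by a single adjoint state, and the classical Lagrange multiplier rule holds at every optimal shape of this class (Corollary~\ref{gradient}).
\item[(iii)] For an arbitrary $\CC^\infty$ force and a piecewise $\CC^\infty$ shape, the same conclusions hold as soon as the points where the gap and the pressure both vanish to infinite order form a set of zero capacity (Theorem~\ref{flat}).
\end{enumerate}
Some condition on the force is necessary, since every smooth shape carries smooth forces for which differentiability fails (Remark~\ref{example}). We do not claim that the exponent $s+6$ is optimal, and we do not address the existence or the smoothness of optimal shapes.

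\paragraph{Organization of the paper.}
Section~\ref{prelim} introduces the contact pressure and two auxiliary boundary value problems. Section~\ref{main} contains the statements and proofs of the results above. Appendix~\ref{reminders} lists the classical facts that we use without proof.

\section{Preliminaries}\label{prelim}

Sobolev functions are identified with their quasi-continuous representatives, and \textit{q.e.} means outside a set of zero capacity (see Appendix~\ref{capacity}). The mean value over a set $E$ is denoted by $\avg_E$.

\subsection{Functional framework and strict complementarity}\label{frame}

\begin{myDefn}[Piecewise smooth shape]
Let $2\leq N\leq\infty$. A shape is \emph{piecewise $\CC^N$} if there is a compact set $Z\subset\Gamma$ of zero capacity such that $\Sigma:=\GS\setminus Z$ is a nonempty $\CC^N$ hypersurface, relatively open in $\Gamma$, with $\overline\Sigma\subset\Sigma\cup Z$.
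\end{myDefn}

For instance, $Z$ may consist of finitely many points if $d=2$, and of finitely many Lipschitz arcs if $d=3$. Fix such a shape, and extend $\nn$ to a $\CC^1$ unit field on an open set $O$ with $O\cap\Gamma=\Sigma$. Set
\[
\cH:=\{v\in\HH^1(\Omega,\R^d)\mid v=0\text{ a.e. on }\GD\},\qquad
\cK:=\{v\in\cH\mid v_\nn\leq0\text{ a.e. on }\GS\},
\]
and equip $\cH$ with the scalar product $a(v,\varphi):=\int_\Omega\A\e(v):\e(\varphi)$.

We call $(w,\Lambda)\in\cK\times\cH^*$ a \textit{complementary pair} if $\Lambda\leq0$ on $\cK$ and $\Lambda(w)=0$. The weak solution to \eqref{SP} is the unique $u$ which forms a complementary pair with its residual
\begin{equation}\label{residual}
\Lambda(\varphi):=\int_\Omega f\cdot\varphi-a(u,\varphi).
\end{equation}

For any complementary pair, $\Lambda$ vanishes on the fields whose normal trace on $\Sigma$ is zero. Moreover $\Lambda(\zeta\nn)\geq0$ for every scalar $\zeta\geq0$ with compact support in $O$. By (C3) there is a Radon measure $\lambda\geq0$ on $\Sigma$ such that
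\[
\Lambda(\zeta\nn)=\int\zeta\,d\lambda\qquad\text{for all }\zeta\in\HH^1(\R^d)\text{ with compact support in }O.
\]
If $\eta$ is smooth and $0\leq\eta\leq1$, then $\Lambda(\eta w)$ and $\Lambda((1-\eta)w)$ are nonpositive with zero sum, so both vanish. Hence $w_\nn=0$ $\lambda$-a.e. For the solution $u$ to \eqref{SP}, the measure $\lambda$ is the \textit{contact pressure} $-\sigma_\nn(u)$, and the \textit{contact set} is $\GC:=\{x\in\Sigma\mid u_\nn(x)=0\}$.

\begin{myDefn}[Strict complementarity]
The solution to \eqref{SP} is \emph{strictly complementary} if every $\psi\in\HH^1(\R^d)$ which vanishes $\lambda$-a.e. also vanishes q.e. on $\GC$.
\end{myDefn}

This says that $\GC$ is the fine support of $\lambda$, which is the notion used in \cite{RW}.

\subsection{Some required boundary value problems}

\subsubsection{A local Signorini problem}\label{local}

Write $y=(y',y_d)$ and identify $\R^{d-1}$ with the boundary of $\R^d_+:=\{y_d>0\}$. For $x\in\R^{d-1}$, let $B_r(x)$ be the open ball of $\R^d$ with center $x$ and radius $r$. Set $B_r^+(x):=B_r(x)\cap\R^d_+$ and $D_r(x):=B_r(x)\cap\R^{d-1}$. Let $X_r(x)$ be the space of fields in $\HH^1(\R^d_+,\R^d)$ which vanish outside $B_r(x)$.

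Fix an integer $M\geq2$, a number $L\geq1$ and a ball $B_\rho(x_0)$ with $\rho\leq1$. Consider $\A\in\mathcal A$ and $b:\R^{d-1}\to\R$ such that
\begin{equation}\label{bounds}
|\A|\leq L,\qquad \A S:S\geq L^{-1}|S|^2\ \text{ for symmetric }S,\qquad |b(x_0)|+\|\nabla b\|_{\WW^{M+1,\infty}}\leq L.
\end{equation}
In the local problem, $C$ denotes constants which depend only on $d$, $L$ and $M$. Define
\begin{gather*}
\Phi(y):=(y',y_d+b(y')),\qquad G:=(\nabla\Phi)^{-1},\qquad\nu:=(\nabla b,-1),\\
a_b(v,\varphi):=\int_{\R^d_+}\A[\nabla v\,G]:\nabla\varphi\,G.
\end{gather*}
The symmetry of $\A$ gives, for every cut-off function $\eta$,
\begin{equation}\label{cut}
a_b(\eta v,\eta v)=a_b(v,\eta^2v)+\int_{\R^d_+}\A[(v\otimes\nabla\eta)G]:(v\otimes\nabla\eta)G.
\end{equation}

\begin{myDefn}[Free solution and local solution]
Let $F$ be square integrable. A \emph{free solution} in $B_r^+(x)$ with load $F$ is a field $v\in\HH^1(B_r^+(x),\R^d)$ such that $a_b(v,\varphi)=\int F\cdot\varphi$ for all $\varphi\in X_r(x)$.

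A \emph{local solution} with load $F$ is a field $u\in\HH^1(B_\rho^+(x_0),\R^d)$ whose \emph{gap} $g:=-u\cdot\nu$ is nonnegative on $D_\rho(x_0)$, and whose residual $\Lambda(\varphi):=\int F\cdot\varphi-a_b(u,\varphi)$ satisfies:
\begin{enumerate}
\item $\Lambda(\varphi)\leq0$ whenever $\varphi\in X_r(x_0)$ for some $r<\rho$ and $\varphi\cdot\nu\leq0$ on $D_\rho(x_0)$;
\item $\Lambda(\eta u)=0$ for all $\eta\in\CC_c^\infty(B_\rho(x_0))$.
\end{enumerate}
\end{myDefn}

As in Subsection~\ref{frame}, a local solution has a pressure $\lambda$, which is a measure on $D_\rho(x_0)$ such that $\Lambda(\varphi)=\int\varphi\cdot\nu\,d\lambda$ and $g=0$ $\lambda$-a.e. Testing with a cut-off function times $\nu/|\nu|^2$ gives
\begin{equation}\label{crude}
\lambda(D_r(x))\leq C(\|u\|_{\HH^1}+\|F\|_{\LL^2})\,r^{d/2-1}\qquad\text{if }\overline{B_{2r}(x)}\subset B_\rho(x_0).
\end{equation}

Consider now a piecewise $\CC^{M+2}$ shape. Near any point of $\Sigma$, after a signed permutation of the coordinates, $\Omega$ coincides with the epigraph of a compactly supported function $b\in\CC^{M+2}$. On a small half-ball, $u_\Omega\circ\Phi$ is then a local solution with load $f\circ\Phi$. The map $\Phi$ preserves $\HH^1(\R^d)$ and the sets of zero capacity, and it matches the two pressures up to a density which is bounded above and below. We call this a \textit{chart}.

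\subsubsection{An oscillating load in a half-space}

Let $b$ be affine with slope $p\in\R^{d-1}$. For $\kappa\in\R^d$ set $k:=(\kappa'+\kappa_dp,\kappa_d)$, so that $\kappa\cdot\Phi(y)-k\cdot y$ is constant. The next lemma provides a plane wave of forces which moves the boundary in the normal direction.

\begin{myLem}\label{wave}
Every point of $\mathcal A\times\R^{d-1}$ has a compact neighborhood $\mathcal N$ for which there exist $\kappa,\mathbf f\in\R^d$ and $c_0\in(0,1]$ with the following property. For all $(\A,p)\in\mathcal N$, one has $|k_1|\geq c_0$, and there is a bounded complex free solution $V(y_d)e^{ik'\cdot y'}$ in $\R^d_+$, with load $\mathbf fe^{ik\cdot y}$, such that $|V(0)\cdot\nu|\geq c_0$.
\end{myLem}

\begin{proof}
For $k'\neq0$, consider the Hermitian form
\[
\beta(V,W):=\int_0^\infty\A[iV\otimes k'-\dot V\otimes\nu]:\overline{iW\otimes k'-\dot W\otimes\nu}\;dt.
\]
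It is coercive on $\HH^1(\R_+,\mathbb C^d)$. Indeed, apply \eqref{korn} to $\eta(y'/R)V(y_d)e^{ik'\cdot y'}$, with $V$ compactly supported, and let $R\to\infty$. The equation to be solved is
\begin{equation}\label{ode}
\beta(V,W)=\int_0^\infty e^{ik_dt}\,\mathbf f\cdot\overline{W(t)}\,dt,\qquad\forall W\in\CC_c^\infty([0,\infty),\mathbb C^d).
\end{equation}
Define $V_0$ by $\A[V_0\otimes\kappa]\kappa=\mathbf f$. Then $V_0e^{ik_dt}$ satisfies \eqref{ode} up to a boundary term of the form $T\cdot\overline{W(0)}$. We remove this term by subtracting the element of $\HH^1(\R_+,\mathbb C^d)$ given by the Lax--Milgram theorem. This yields a bounded solution $V$, and $V(0)\cdot\nu$ depends continuously on $(\A,p)$ as long as $k'\neq0$.

It remains to choose $\kappa$ and $\mathbf f$ at the given point $(\A,p)$. Take $k'=\mathbf e_1$, the first basis vector. Let $W\in\HH^1(\R_+,\mathbb C^d)$ satisfy $\beta(U,W)=U(0)\cdot\nu$ for all $U$ in this space. Then $W\neq0$. It solves an ordinary differential system with constant coefficients and invertible leading coefficient, so it decays exponentially. We may therefore take $U=V$, and use $W$ in \eqref{ode}, to get
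\[
V(0)\cdot\nu=\int_0^\infty e^{ik_dt}\,\mathbf f\cdot\overline{W(t)}\,dt.
\]
The Fourier transform is injective, so this number is nonzero for some $k_d\in\R$ and some basis vector $\mathbf f$. We set $\kappa:=(\mathbf e_1-k_dp,k_d)$ and conclude by continuity.
\end{proof}

\section{Main results}\label{main}

Subsection~\ref{thinsec} describes the gap at the points which obstruct strict complementarity. Subsection~\ref{gensec} excludes these points for a generic force. Subsections~\ref{diffsec} and~\ref{gradsec} derive the material derivative and the shape gradient.

\subsection{Expansion of the gap at thin points}\label{thinsec}

\begin{myDefn}[Thin point]
Let $\psi\in\HH^1(\R^d)$, $\varepsilon>0$ and $l\in\mathbb N$, and set $r_k:=8^{-l-k}$. A point $x$ is \emph{$(\varepsilon,l)$-thin for $\psi$} if $|\avg_{B_{r_k}(x)}\psi|\geq1$ for all $k\geq0$ and
\[
\sum_{k\geq0}\gamma_k\leq\varepsilon,\qquad\text{where }\gamma_k:=r_k^{2-d}\int_{B_{r_k}(x)}|\nabla\psi|^2.
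\]
\end{myDefn}

\begin{myLem}\label{witness}
Let $\psi\in\HH^1(\R^d)$ be nonzero on a Borel set $E$ of positive capacity, and let $\varepsilon>0$. There exist $t>0$ and a probability measure $\mu\in\HH^{-1}(\R^d)$, with compact support in $E$, such that every point of $\supp\mu$ is $(\varepsilon,l)$-thin for $t\psi$ for all large $l$, uniformly on $\supp\mu$.
\end{myLem}

\begin{proof}
The sum $\sum_k\gamma_k$ is bounded by a multiple of the potential in (C4) of the measure $|\nabla\psi|^2dy$. It is therefore finite q.e. By (C2), the means of $\psi$ converge to $\psi(x)$ q.e. Hence quasi every point of $E$ is $(\varepsilon,l)$-thin for $t\psi$, for some integers $t$ and $l$. By countable subadditivity, one pair $(t,l)$ serves on a Borel set of positive capacity, and so does $(t,l')$ for every $l'\geq l$. We conclude with (C3).
\end{proof}

Until the end of the proof of Proposition~\ref{aeflat}, $u$ is a local solution with load $F\in\CC^{M-2,1/2}(\overline{B_\rho^+(x_0)})$, the function $\psi\in\HH^1(\R^d)$ vanishes $\lambda$-a.e., and $r_0=8^{-l}<\rho/8$. Fix $x\in\overline{D_{\rho/2}(x_0)}$. Balls and discs with no specified center are centered at $x$.

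Let $z_k\in X_{2r_k}(x)$ be the displacement generated by the pressure in $D_{r_k}$, that is,
\[
a_b(z_k,\varphi)=\int_{D_{r_k}}\varphi\cdot\nu\,d\lambda,\qquad\forall\varphi\in X_{2r_k}(x).
\]
The right-hand side is continuous in $\varphi$, since it is bounded by $\Lambda(|\varphi\cdot\nu|\,\nu/|\nu|^2)$. Then $v_k:=u+z_k$ is a free solution in $B_{r_k}^+$ with load $F$. By \eqref{schauder}, the function $h_k:=-v_k\cdot\nu$ is of class $\CC^M$ on $\overline{D_{r_k/2}}$, and there
\[
g=h_k+z_k\cdot\nu.
\]
Derivatives of $h_k$ are always tangential. We set
\[
m_k:=r_k^{2-d}\lambda(D_{r_k}),\qquad H_k:=\sup_{D_{r_k/2}}|h_k|,\qquad N_q:=\sup_{D_{r_0/2}}|\nabla^qh_0|.
\]

\begin{myLem}\label{onescale}
For all $k\geq0$ and $0\leq j\leq M$,
\begin{align}
\sup_{D_{r_{k+1}/2}}|\nabla^j(h_{k+1}-h_k)|&\leq Cm_kr_k^{-j},\label{incr}\\
\avg_{D_{r_k/4}}|g-h_k|^2&\leq Cm_k(m_k+H_k).\label{trace}
\end{align}
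If moreover $|\avg_{B_{r_k}}\psi|\geq1$, then
\begin{equation}\label{mass}
m_{k+1}^2\leq C\gamma_k\,m_k(m_k+H_k).
\end{equation}
\end{myLem}

\begin{proof}
Write $r:=r_k$ and $z:=z_k$. Let $z^*\in X_{2r}(x)$ be the free solution in $B^+_{2r}$ with load $z$. Korn's and Poincar\'e's inequalities give $\|z^*\|_{\LL^2}\leq Cr^2\|z\|_{\LL^2}$. By \eqref{sup}, it follows that $|z^*|\leq Cr^{2-d/2}\|z\|_{\LL^2}$ on $B_r^+$. Since $\|z\|_{\LL^2}^2=a_b(z,z^*)=\int_{D_r}z^*\cdot\nu\,d\lambda$, we obtain
\begin{equation}\label{L2}
\|z_k\|_{\LL^2}\leq Cr_k^{d/2}m_k.
\end{equation}
The field $z_{k+1}-z_k$ is a free solution with zero load in $B^+_{r_{k+1}}$, and $m_{k+1}\leq8m_k$. Thus \eqref{schauder} and \eqref{L2} give \eqref{incr}.

Let $\eta$ be a standard cut-off function, equal to $1$ on $B_{r/4}$ and supported in $B_{r/2}$. Since $g=0$ $\lambda$-a.e., we have $z\cdot\nu=-h_k$ $\lambda$-a.e. in $D_{r/2}$. Hence $a_b(z,\eta^2z)\leq H_k\lambda(D_r)$. From \eqref{cut}, \eqref{korn} and \eqref{L2} we deduce
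\begin{equation}\label{energy}
\|\nabla(\eta z)\|_{\LL^2}^2\leq Cr^{d-2}m_k(m_k+H_k).
\end{equation}
The trace inequality then gives \eqref{trace}.

Finally, let $\chi\geq0$ be a standard cut-off function, equal to $1$ on $B_{r/8}$ and supported in $B_{r/4}$. Set
\[
\varphi:=\chi\Big(1-\frac{\psi}{\avg_{B_r}\psi}\Big)\frac{\nu}{|\nu|^2}.
\]
Poincar\'e's inequality gives $\|\nabla\varphi\|^2_{\LL^2}\leq Cr^{d-2}\gamma_k$. As $\psi=0$ $\lambda$-a.e.,
\[
\lambda(D_{r/8})\leq\int\chi\,d\lambda=a_b(z,\varphi)=a_b(\eta z,\varphi).
\]
Together with \eqref{energy}, this proves \eqref{mass}.
\end{proof}

The next lemma is the key step. It is essential that $\varepsilon_0$ and $C_0$ do not depend on $l$.

\begin{myLem}\label{expansion}
There exist $\varepsilon_0>0$ and $C_0>0$, depending only on $d$, $L$ and $M$, with the following property. Let $x$ be $(\varepsilon,l)$-thin for $\psi$ with $\varepsilon\leq\varepsilon_0$. Then $x$ has an \emph{order} $q(x)\in\{0,\dots,M+1\}$ such that:
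\begin{enumerate}
\item[(a)] for $q\leq\min(q(x),M)$ and $r\leq r_0/4$,
\[
r^{2-d}\lambda(D_r)+(\avg_{D_r}g^2)^{1/2}\leq C(m_0r_0^{-q}+N_q)\,r^q;
\]
\item[(b)] if $q:=q(x)\leq M$, then $r^{-q}g(x+r\,\cdot)$ converges in $\LL^2_{\rm loc}(\R^{d-1})$, as $r\to0$, to a nonzero homogeneous polynomial $P_x$ of degree $q$;
\item[(c)] if $q(x)=M+1$, then
\begin{equation}\label{key}
|\nabla^qh_0(x)|\leq C_0(m_0r_0^{-q}+\varepsilon N_q),\qquad0\leq q\leq M.
\end{equation}
\end{enumerate}
\end{myLem}

\begin{proof}
If $\varepsilon_0$ is small, then \eqref{mass} and Young's inequality give
\begin{equation}\label{rec}
m_{k+1}\leq\tfrac12\,8^{-M}m_k+C\gamma_kH_k.
\end{equation}
Set $S_q:=\sum_km_kr_k^{-q}$. By \eqref{crude}, $S_{-1}<\infty$. By \eqref{incr}, the limit $\pi_j:=\lim_k\nabla^jh_k(x)$ exists whenever $0\leq j\leq M$ and $S_j<\infty$.

\smallskip
\textit{Claim. Let $0\leq q\leq M$. If $S_{q-1}<\infty$ and $\pi_j=0$ for $0\leq j<q$, then}
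\begin{equation}\label{claim}
S_q\leq C(m_0r_0^{-q}+\varepsilon N_q).
\end{equation}

Put $t_k:=m_kr_k^{-q}$. From \eqref{incr} and the vanishing of the $\pi_j$,
\[
|\nabla^jh_k(x)|\leq C\sum_{i\geq k}m_ir_i^{-j}\quad(j<q),\qquad
\sup_{D_{r_k/2}}|\nabla^qh_k|\leq N_q+C\sum_{i<k}t_i.
\]
Taylor's formula therefore gives
\begin{equation}\label{taylor}
r_k^{-q}H_k\leq N_q+C\sum_{i\geq0}t_i\min(1,r_i/r_k).
\end{equation}
Fix $K\in\mathbb N$, and set $\omega_k:=\min(1,r_k/r_K)$ and $S:=\sum_k\omega_kt_k$. The sum $S$ is finite because $S_{q-1}$ is. The weights satisfy
\[
\omega_0=1,\qquad\omega_{k+1}\leq\omega_k,\qquad\omega_k\min(1,r_i/r_k)\leq\omega_i.
\]
By \eqref{rec} we have $t_{k+1}\leq\frac12t_k+C\gamma_kr_k^{-q}H_k$. We multiply by $\omega_{k+1}$, use \eqref{taylor} and sum over $k$, to find
\[
S-t_0\leq\tfrac12S+C\varepsilon(N_q+S).
\]
If $C\varepsilon_0\leq\frac14$, then $S\leq4t_0+4C\varepsilon N_q$. Letting $K\to\infty$ proves the claim.

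\smallskip
We apply the claim for $q=0,1,\dots$ until we meet some $q\leq M$ with $\pi_q\neq0$. This $q$ is $q(x)$. If there is none, we set $q(x):=M+1$. In that case $|\nabla^qh_0(x)|=|\nabla^qh_0(x)-\pi_q|\leq CS_q$ for all $q\leq M$, which is (c). Item (a) follows from \eqref{claim}, \eqref{taylor} and \eqref{trace}.

To prove (b), let $P_x(y):=\pi_q[y,\dots,y]/q!$. For $k\geq K$, Taylor's formula gives
\[
r_k^{-q}\sup_{D_{r_k/2}}|h_k-P_x(\cdot-x)|\leq C\sum_{i\geq K}t_i+\sup_{D_{r_k/2}}|\nabla^qh_K-\nabla^qh_K(x)|.
\]
The right-hand side tends to $0$ when $k\to\infty$ and then $K\to\infty$. Moreover $m_k=o(r_k^q)$ and $H_k=O(r_k^q)$, so the right-hand side of \eqref{trace} is $o(r_k^{2q})$. This proves (b).
\end{proof}

\begin{myProp}\label{aeflat}
Let $\mu\in\HH^{-1}(\R^d)$ be a probability measure on $\overline{D_{\rho/2}(x_0)}$ with $\int g\,d\mu=0$. Assume that every point of $\supp\mu$ is $(\varepsilon,l)$-thin for $\psi$, with $\varepsilon\leq\varepsilon_0$. Then $q(x)=M+1$ for $\mu$-almost every $x$.
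\end{myProp}

\begin{proof}
Let $E_q:=\{x\in\supp\mu\mid q(x)=q\}$. Translations are continuous in $\HH^1$, so
\[
\lim_{r\to0}\int\avg_{D_r(x)}g\;d\mu(x)=\int g\,d\mu=0.
\]
Since $g\geq0$, Fatou's lemma gives $\liminf_{r\to0}\avg_{D_r(x)}g=0$ $\mu$-a.e. By Lemma~\ref{expansion}(b), the set $E_0$ is $\mu$-null.

Let $1\leq q\leq M$. By \eqref{crude}, \eqref{L2} and \eqref{schauder}, the numbers $m_0$ and $N_q$ are bounded uniformly in $x$. By Lemma~\ref{expansion}(a), there is thus a constant $C_*$ such that
\begin{equation}\label{unif}
\avg_{D_r(\tilde x)}g^2\leq C_*r^{2q},\qquad\forall\tilde x\in E_q,\quad\forall r\leq r_0/4.
\end{equation}
Let $x\in E_q$, and let $x_i\in E_q\setminus\{x\}$ tend to $x$ with $(x_i-x)/|x_i-x|\to\xi$. Use \eqref{unif} at $x_i$ with $r=\delta|x_i-x|$, and pass to the limit with Lemma~\ref{expansion}(b). This gives $\avg_{D_\delta(\xi)}P_x^2\leq C_*\delta^{2q}$ for all $\delta>0$. Hence $P_x(\xi)=0$.

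The polynomial $P_x$ is homogeneous and nonzero. There is therefore a double cone $Q\subset\R^{d-1}$, with rational axis and positive rational aperture, such that $P_x\neq0$ on $\overline Q\setminus\{0\}$. By what precedes, $E_q\cap(x+\overline Q)\cap D_\delta(x)=\{x\}$ for some rational $\delta>0$. Consider the points of $E_q$ which share the same pair $(Q,\delta)$ and lie in a given set of diameter less than $\delta$. If $d=3$ they lie on a Lipschitz curve, and if $d=2$ there is at most one of them. By (C1), $\capa(E_q)=0$, and so $E_q$ is $\mu$-null.
\end{proof}

We can now state our first main result.

\begin{myTheorem}[Weak contact requires infinite order]\label{flat}
Let $\A\in\mathcal A$, let the shape be piecewise $\CC^\infty$, and let $f\in\HH^1_{\rm loc}(\R^d,\R^d)$ be $\CC^\infty$ near $\Sigma$. Let $u$ be the solution to \eqref{SP}, and let $\Gamma_\infty$ be the set of $x\in\Sigma$ such that, for every $M\in\mathbb N$,
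\begin{equation}\label{flatdef}
\lambda(B_r(x))+\int_{\Sigma\cap B_r(x)}|u_\nn|^2=O(r^M)\qquad\text{as }r\to0.
\end{equation}
Then every $\psi\in\HH^1(\R^d)$ which vanishes $\lambda$-a.e. also vanishes q.e. on $\GC\setminus\Gamma_\infty$. In particular, $u$ is strictly complementary if $\capa(\Gamma_\infty)=0$.
\end{myTheorem}

\begin{proof}
Suppose not. By countable subadditivity, there exist $M\geq2$, a chart, and a Borel set $E\subset D_{\rho/2}(x_0)$ of positive capacity on which $g=0$, $\psi\circ\Phi\neq0$ and \eqref{flatdef} fails. Apply Lemma~\ref{witness} with $\varepsilon=\varepsilon_0$, and then Proposition~\ref{aeflat}. Some point of $E$ has order $M+1$. By Lemma~\ref{expansion}(a) it satisfies \eqref{flatdef}, which is a contradiction.
\end{proof}

\subsection{Strict complementarity for a generic force}\label{gensec}

\begin{myTheorem}[Generic strict complementarity]\label{generic}
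Let $s\geq1$ be an integer. There is a dense $G_\delta$ subset $\mathcal F_s$ of $\HH^s(\R^d,\R^d)$ with the following property. Let $f\in\mathcal F_s$, $f_0\in\CC^{s+3}(\R^d,\R^d)$ and $t\neq0$. Then, for every $\A\in\mathcal A$ and every piecewise $\CC^{s+6}$ shape, the solution to \eqref{SP} with the force $f_0+tf$ is strictly complementary.
\end{myTheorem}

In this subsection $M:=s+4$. We cover $\mathcal A\times\R^{d-1}$ by the interiors of countably many sets $\mathcal N$ from Lemma~\ref{wave}, each with its own $\kappa$, $\mathbf f$ and $c_0$.

Given $\mathcal N$, $L$, $x_0$, $\rho$, $\varepsilon$, and an integer $l$ with $8^{-l}<\rho/8$, we define a set $\mathcal B$ of exceptional forces. A force $f\in\HH^s(\R^d,\R^d)$ belongs to $\mathcal B$ if there exist $\A$, $b$, $f_0$, $u$, $\psi$ and $\mu$ such that:
\begin{enumerate}
\item[(B1)] \eqref{bounds} holds, and $(\A,\nabla b)\in\mathcal N$ on $D_\rho(x_0)$;
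\item[(B2)] $\|f_0\|_{\WW^{s+3,\infty}(\R^d)}\leq l$, and $u$ is a local solution with load $(f+f_0)\circ\Phi$ and $\|u\|_{\HH^1}\leq l$;
\item[(B3)] $\|\psi\|_{\HH^1(\R^d)}\leq l$, and $\psi=0$ $\lambda$-a.e.;
\item[(B4)] $\mu$ is a probability measure on $\overline{D_{\rho/2}(x_0)}$ with $\|\mu\|_{\HH^{-1}(\R^d)}\leq l$ and $\int g\,d\mu=0$, and every point of $\supp\mu$ is $(\varepsilon,l)$-thin for $\psi$.
\end{enumerate}
These conditions involve only a small piece of the boundary. No compactness of the family of shapes will be needed.

\begin{myLem}\label{closed}
The set $\mathcal B$ is closed in $\HH^s(\R^d,\R^d)$.
\end{myLem}

\begin{proof}
Let $f_j\in\mathcal B$ converge to $f$, and index the associated objects by $j$. Along a subsequence, $\A_j\to\A$, $b_j\to b$ in $\CC^2_{\rm loc}$, and $f_{0,j}\to f_0$ locally uniformly. Moreover $u_j\rightharpoonup u$ and $\psi_j\rightharpoonup\psi$ in $\HH^1$, and $\mu_j\rightharpoonup\mu$ both in $\HH^{-1}$ and as measures. Condition (B1), the norm bounds and the inequality $g\geq0$ pass to the limit. The maps $\Phi_j$ preserve volume, so the loads $F_j$ converge in $\LL^2$ to $F:=(f+f_0)\circ\Phi$.

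We first show that $u_j$ converges strongly. Set $T_j\varphi:=\varphi+(\varphi\cdot(\nu-\nu_j))\nu_j/|\nu_j|^2$. Then $T_j\varphi\cdot\nu_j=\varphi\cdot\nu$ and $T_j\varphi\to\varphi$ in $\HH^1$. The fields $d_j:=u_j-T_ju$ tend to $0$ weakly in $\HH^1$ and strongly in $\LL^2$. For $\eta\in\CC_c^\infty(B_\rho(x_0))$ we have $\Lambda_j(\eta^2u_j)=0$ and $\Lambda_j(\eta^2T_ju)\leq0$. Therefore
\[
a_{b_j}(d_j,\eta^2d_j)\leq\int F_j\cdot\eta^2d_j-a_{b_j}(T_ju,\eta^2d_j)\longrightarrow0.
\]
By \eqref{cut} and \eqref{korn}, $\eta u_j\to\eta u$ in $\HH^1$.

It follows that $\int g\,d\mu=0$. It also follows that $\Lambda_j(\varphi_j)\to\Lambda(\varphi)$ whenever $\varphi_j\rightharpoonup\varphi$ with supports in a fixed compact subset of $B_\rho(x_0)$. The choices $\varphi_j=T_j\varphi$ and $\varphi_j=\eta u_j$ show that $u$ is a local solution. The choice $\varphi_j=\eta|\psi_j|\nu_j/|\nu_j|^2$ shows that $\psi=0$ $\lambda$-a.e.

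Finally, each $x\in\supp\mu$ is a limit of points $x_j\in\supp\mu_j$, and $\psi_j(x_j+\cdot)\rightharpoonup\psi(x+\cdot)$ in $\HH^1(\R^d)$. Under this convergence the means over balls converge and each $\gamma_k$ is lower semicontinuous. Hence $x$ is $(\varepsilon,l)$-thin for $\psi$.
\end{proof}

\begin{myLem}\label{interior}
There is a number $\varepsilon(L,\mathcal N)>0$ such that, for $\varepsilon=\varepsilon(L,\mathcal N)$ and all $x_0$, $\rho$ and $l$, the set $\mathcal B$ has empty interior.
\end{myLem}

\begin{proof}
Assume that $\varepsilon\leq\varepsilon_0$ and let $f\in\CC_c^\infty(\R^d,\R^d)$. Fix $\chi\in\CC_c^\infty(\R^d)$ equal to $1$ on $\Phi(B_\rho(x_0))$ for every $b$ satisfying \eqref{bounds}. For $\tau\geq1$ set
\[
f^\tau(y):=f(y)+\alpha\,\chi(y)\cos(\tau\kappa\cdot y)\,\mathbf f,\qquad\alpha:=\tau^{-s-1/4}.
\]
Then $f^\tau\to f$ in $\HH^s$ as $\tau\to\infty$. By density it suffices to show that $f^\tau\notin\mathcal B$ for large $\tau$.

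Suppose that $f^\tau\in\mathcal B$ along a sequence $\tau\to\infty$. We omit the index $\tau$ on the associated objects. Proposition~\ref{aeflat} provides a point $x$ at which \eqref{key} holds. Let $v:=v_0$ be the corresponding free solution in $B_{r_0}^+(x)$. In this proof, $C$ and $C_1$ depend only on $d$, $s$, $L$ and $\mathcal N$. The terms $O(\cdot)$, and the meaning of ``$\tau$ large'', may also depend on $f$ and $l$.

\smallskip
\textit{Step 1: upper bound.} By \eqref{crude} and \eqref{L2}, both $m_0$ and $\|v\|_{\LL^2}$ are $O(1)$. Denote by $[\,\cdot\,]$ the H\"older seminorm of exponent $1/2$. For $M-2\leq j\leq M$, the load satisfies
\[
[\nabla^{j-2}F]\leq C\alpha\tau^{j-3/2}+O(1),\qquad\text{and}\qquad\alpha\tau^{j-3/2}\geq\tau^{1/4}.
\]
For large $\tau$, estimate \eqref{schauder} thus gives, on $B^+_{r_0/2}(x)$,
\begin{equation}\label{semi}
[\nabla^jv]\leq C\alpha\tau^{j-3/2}\quad(M-2\leq j\leq M),\qquad\|v\|_{\CC^{M-2}}=O(\tau^{1/4}).
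\end{equation}
When $1/\tau$ is small compared with $r_0$, one has the interpolation inequality
\[
\sup|\nabla^qv|\leq C\big(\tau^{1/2}[\nabla^{q-1}v]+\tau^{-1/2}[\nabla^qv]\big).
\]
Since $\alpha\tau^{M-3}=\tau^{3/4}$, we deduce that, for $q\in\{M-1,M\}$ and large $\tau$,
\begin{equation}\label{supv}
\|v\|_{\CC^q}\leq C\alpha\tau^{q-2}\qquad\text{and}\qquad N_q\leq C_1\alpha\tau^{q-2}.
\end{equation}
Inequality \eqref{key} now yields
\begin{equation}\label{upper}
\limsup_{\tau\to\infty}\frac{|\partial_1^qh_0(x)|}{\alpha\tau^{q-2}}\leq C_0C_1\varepsilon,\qquad q\in\{M-1,M\}.
\end{equation}

\smallskip
\textit{Step 2: blow-up.} Consider
\[
Y^\tau(y):=\frac{(\partial_1^{M-1}v)(x+y/\tau)}{\alpha\tau^{M-3}},\qquad y\in B^+_{\tau r_0/2}(0).
\]
By \eqref{semi} and \eqref{supv}, these fields are bounded in $\CC^{1,1/2}$. Along a subsequence they converge in $\CC^1_{\rm loc}(\overline{\R^d_+})$ to a bounded field $Y$. We may also assume that $(\A,\nabla b(x))$ tends to a point of $\mathcal N$, and that $e^{i\tau\kappa\cdot\Phi(x)}$ tends to some $e^{i\omega}$. Let $k$, $\nu$ and $V$ be the objects of Lemma~\ref{wave} at this limit point.

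We differentiate the weak equation of $v$, $M-1$ times, in the tangential variable $y_1$. The terms in which a derivative falls on the coefficients have the form $\int Q:\nabla\varphi$ with $|Q|\leq C\|v\|_{\CC^{M-1}}$. After rescaling they are $O(1/\tau)$. The contribution of $f+f_0$ to the rescaled load is $O(1/(\alpha\tau^{M-1}))$. Hence $Y$ is a free solution in $\R^d_+$, for the limit constant coefficients, with load $\operatorname{Re}\big((ik_1)^{M-1}e^{i\omega}e^{ik\cdot y}\big)\mathbf f$. By the Liouville property of Appendix~\ref{elliptic},
\[
Y(y)=\operatorname{Re}\big((ik_1)^{M-1}e^{i\omega}V(y_d)e^{ik'\cdot y'}\big)+Y_*
\]
for some constant vector $Y_*$. Estimate \eqref{semi} with $j=M-2$ gives $|\int_0^RY(t\mathbf e_1)\,dt|\leq CR^{1/2}$ for all $R>0$. As $k_1\neq0$, this forces $Y_*=0$.

\smallskip
\textit{Step 3: lower bound.} Recall that $h_0=-v\cdot(\nabla b,-1)$. By \eqref{semi} and \eqref{supv}, the terms in which a derivative falls on $\nabla b$ are negligible. Thus
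\[
\frac{\partial_1^qh_0(x)}{\alpha\tau^{q-2}}\longrightarrow-\operatorname{Re}\big((ik_1)^qe^{i\omega}\,V(0)\cdot\nu\big),\qquad q\in\{M-1,M\}.
\]
Whatever the phase $\omega$, one of these two limits has modulus at least $c_0^{M+1}/\sqrt2$. This contradicts \eqref{upper} if we choose
\[
\varepsilon(L,\mathcal N):=\min\Big(\varepsilon_0,\frac{c_0^{M+1}}{2C_0C_1}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Consider all the sets $\mathcal B$ with $\mathcal N$ in our countable family, $L$ and $l$ integers, $x_0$ and $\rho$ rational, and $\varepsilon=\varepsilon(L,\mathcal N)$. Consider also their images under signed permutations of the coordinates and under $f\mapsto-f$. By Lemmas~\ref{closed} and~\ref{interior}, these are countably many closed sets with empty interior. By Baire's theorem, the complement $\mathcal F_s$ of their union is a dense $G_\delta$ set.

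The solution to \eqref{SP} is positively homogeneous in the force, and $\mathcal F_s=-\mathcal F_s$. It therefore suffices to treat $t=1$. Suppose that strict complementarity fails for the force $f_0+f$, some $\A$ and some piecewise $\CC^{s+6}$ shape. We may assume that $f_0$ has compact support. There is then $\psi\in\HH^1(\R^d)$ which vanishes $\lambda$-a.e. and is nonzero on a Borel set $E\subset\GC$ of positive capacity.

Every point of $\Sigma$ lies in $\Phi(D_{\rho/2}(x_0))$ for a chart which has rational $x_0$ and $\rho$ and satisfies (B1) for some $\mathcal N$ and $L$. Countably many of these sets cover $\Sigma$, so one of them meets $E$ in a set of positive capacity. We apply Lemma~\ref{witness} in this chart with $\varepsilon=\varepsilon(L,\mathcal N)$. For large $l$, conditions (B1)--(B4) hold with a multiple of $\psi\circ\Phi$. Hence $f\notin\mathcal F_s$.
\end{proof}

\subsection{Shape perturbation and material derivative}\label{diffsec}

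Fix a piecewise $\CC^2$ shape $\Omega$, a tensor $\A\in\mathcal A$ and a force $f\in\HH^1_{\rm loc}(\R^d,\R^d)$. Let $u:=u_\Omega$ and let $\Lambda$ be its residual \eqref{residual}. We use the same perturbations as \cite{JDC}, namely
\[
\Theta:=\{\theta\in\CC^2(\R^d,\R^d)\cap\WW^{2,\infty}(\R^d,\R^d)\mid\theta=0\text{ on }\GD\},
\]
with the $\WW^{2,\infty}$ norm. For small $\theta\in\Theta$, set $\Omega_\theta:=(\mathrm{id}+\theta)(\Omega)$, $P_\theta:=\mathrm I+\nabla\theta$ and $\overline u_\theta:=u_{\Omega_\theta}\circ(\mathrm{id}+\theta)\in\cH$. The transported residual is
\[
\mathcal R(\theta,v)(\varphi):=\int_\Omega\det(P_\theta)\Big(f\circ(\mathrm{id}+\theta)\cdot\varphi-\A[\nabla v\,P_\theta^{-1}]:\nabla\varphi\,P_\theta^{-1}\Big).
\]
For small $\theta$, this is a $\CC^1$ map of $(\theta,v)$ with values in $\cH^*$ (see \cite[Chapter 5]{HP}). Its differential at $(0,u)$ is $(\theta,v)\mapsto\mathcal L(\theta)-a(v,\cdot)$, where
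\begin{multline*}
\mathcal L(\theta)(\varphi):=\int_\Omega(f\dv\theta+\nabla f\,\theta)\cdot\varphi\\
+\int_\Omega\big(\A\e(u)\nabla\theta^\top+\A[\nabla u\nabla\theta]-(\dv\theta)\A\e(u)\big):\nabla\varphi.
\end{multline*}

The transported constraint set is $P_\theta\cK$. Following \cite{JDC,SZ}, we return to $\cK$ by setting
\[
w_\theta:=P_\theta^{-1}\overline u_\theta,\qquad\Lambda_\theta(\varphi):=\mathcal R(\theta,\overline u_\theta)(P_\theta\varphi).
\]
Then $(w_\theta,\Lambda_\theta)$ is a complementary pair. Equivalently, $w_\theta$ solves a uniformly coercive variational inequality on $\cK$ whose data are Lipschitz in $\theta$. Hence $w_\theta$, $\overline u_\theta$ and $\Lambda_\theta$ are Lipschitz functions of $\theta$ near $0$.

\begin{myTheorem}[Linear material derivative]\label{strict}
Assume that $u$ is strictly complementary, and set
\[
\mathcal V:=\{\varphi\in\cH\mid\varphi_\nn=0\text{ q.e. on }\GC\}.
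\]
Let $\overline u'(\theta)\in\nabla\theta\,u+\mathcal V$ be the unique solution to the linear problem
\begin{equation}\label{linear}
a(\overline u'(\theta),\varphi)=\mathcal L(\theta)(\varphi)+\Lambda(\nabla\theta\,\varphi),\qquad\forall\varphi\in\mathcal V.
\end{equation}
Then $\theta\mapsto\overline u_\theta$ is strictly Fr\'echet differentiable at $0$, with differential $\overline u'$. That is,
\[
\|\overline u_{\tilde\theta}-\overline u_\theta-\overline u'(\tilde\theta-\theta)\|_{\cH}=o(\|\tilde\theta-\theta\|_\Theta)\qquad\text{as }\theta,\tilde\theta\to0.
\]
\end{myTheorem}

\begin{proof}
Let $\theta_j\neq\tilde\theta_j$ tend to $0$. Set $t_j:=\|\tilde\theta_j-\theta_j\|_\Theta$ and $\vartheta_j:=(\tilde\theta_j-\theta_j)/t_j$. Denote the complementary pairs at $\theta_j$ and $\tilde\theta_j$ by $(w_j,\Lambda_j)$ and $(\tilde w_j,\tilde\Lambda_j)$, and their pressures by $\lambda_j$ and $\tilde\lambda_j$. The quotients
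\[
U_j:=\frac{\overline u_{\tilde\theta_j}-\overline u_{\theta_j}}{t_j},\qquad W_j:=\frac{\tilde w_j-w_j}{t_j},\qquad\Xi_j:=\frac{\tilde\Lambda_j-\Lambda_j}{t_j}
\]
are bounded. It suffices to prove that $U_j-\overline u'(\vartheta_j)\to0$ along a subsequence. We may thus assume that the quotients converge weakly to $U$, $W$ and $\Xi$, and that $\vartheta_j$ converges in $\CC^1_{\rm loc}$ to some $\vartheta\in\WW^{2,\infty}$.

\smallskip
\textit{Step 1: the limit equations.} Since $\mathcal R$ is $\CC^1$, we have, in $\cH$ and $\cH^*$ respectively,
\begin{equation}\label{quot}
\begin{aligned}
U_j&=W_j+\nabla\vartheta_ju+o(1),\\
a(U_j,\cdot)+\Xi_j&=\mathcal L(\vartheta_j)+\Lambda(\nabla\vartheta_j\,\cdot)+o(1).
\end{aligned}
\end{equation}
The operators of multiplication by $\nabla\vartheta_j-\nabla\vartheta$ tend to $0$ in norm on $\LL^2(\Gamma)$ and are bounded on $\HH^1(\Gamma)$. By interpolation they tend to $0$ in norm on $\HH^{1/2}(\Gamma)$. The functionals $\Lambda$ and $\Xi_j$ vanish on $\HH_0^1(\Omega,\R^d)$, so they act only on traces. Consequently the second right-hand side in \eqref{quot} converges strongly to $\ell:=\mathcal L(\vartheta)+\Lambda(\nabla\vartheta\,\cdot)$, and $\Xi_j(\nabla\vartheta_ju)\to\Xi(\nabla\vartheta\,u)$. In the limit,
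\[
U=W+\nabla\vartheta\,u,\qquad a(U,\cdot)+\Xi=\ell.
\]
The affine space $\nabla\vartheta_ju+\mathcal V$ also depends only on the trace of $\nabla\vartheta_ju$. Hence $\overline u'(\vartheta_j)\to\overline u'(\vartheta)$ in $\cH$.

\smallskip
\textit{Step 2: $W\in\mathcal V$.} We have $w_j\cdot\nn=0$ and $\tilde w_j\cdot\nn\leq0$ $\lambda_j$-a.e. Thus $\Lambda_j(\eta(W_j\cdot\nn)_+\nn)=0$ for every $\eta\in\CC_c^\infty(O)$. The positive part is weakly continuous in $\HH^1$, and $\Lambda_j\to\Lambda$ strongly. Hence $(W_\nn)_+=0$ $\lambda$-a.e. The same argument with $\tilde\lambda_j$ treats the negative part. Strict complementarity, applied to an extension of $\eta W\cdot\nn$, gives $W\in\mathcal V$.

\smallskip
\textit{Step 3: $\Xi=0$ on $\mathcal V$.} Let $\varphi\in\mathcal V$. The truncations $\varphi\min(1,R/|\varphi|)$ belong to $\mathcal V$ and converge to $\varphi$, so we may assume that $\varphi$ is bounded. Multiplying by the functions $1-\chi_i$ of (C1), we may also assume that it vanishes near $Z$. Then $\varphi=\varphi_0+\zeta\nn$, where $\varphi_0$ has zero normal trace on $\Sigma$, and $\zeta$ is bounded, has compact support in $O$ and vanishes q.e. on $\GC$. All the $\Xi_j$ vanish at $\varphi_0$. It remains to show that $\Xi(\zeta\nn)=0$, and we may assume that $\zeta\geq0$.

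For $\delta>0$, the sets $S_i:=\{x\in\Sigma\mid\zeta\geq\delta,\ |u_\nn|\leq1/i\}$ decrease to a set of zero capacity. By quasi-continuity, they all become compact after the removal of one open set of arbitrarily small capacity. Hence $\capa(S_i)\to0$. With the associated functions $\chi_i$ of (C1), the function $\zeta$ is approximated in $\HH^1$ by $(1-\chi_i)(\zeta-\delta)_+$. We may therefore assume that $0\leq\zeta\leq R|u_\nn|$ on $\Sigma$ for some $R>0$. Set
\[
\zeta_j:=\min(\zeta,\,R|w_j\cdot\nn|,\,R|\tilde w_j\cdot\nn|).
\]
This function vanishes both $\lambda_j$-a.e. and $\tilde\lambda_j$-a.e., so $\Xi_j(\zeta_j\nn)=0$. It converges strongly in $\HH^1(\Omega)$ to $\min(\zeta,R|u\cdot\nn|)$, which has the same trace as $\zeta$. Thus $\Xi(\zeta\nn)=0$.

\smallskip
\textit{Step 4: strong convergence.} The previous steps show that $U=\overline u'(\vartheta)$ and $\Xi(W)=0$. By complementarity,
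\[
t_j^2\,\Xi_j(W_j)=-\tilde\Lambda_j(w_j)-\Lambda_j(\tilde w_j)\geq0.
\]
Testing the second equation of \eqref{quot} with $U_j$, we obtain
\[
\limsup_ja(U_j,U_j)\leq\ell(U)-\Xi(\nabla\vartheta\,u)=\ell(U)-\Xi(U)=a(U,U).
\]
Therefore $U_j\to\overline u'(\vartheta)$ in $\cH$, and the conclusion follows from Step~1.
\end{proof}

Problem \eqref{linear} carries a bilateral sliding condition on $\GC$ and a Neumann condition on the rest of $\GS$. The unilateral conditions which appear in the derivative problem of \cite{JDC} are absent.

\begin{myRem}\label{example}\normalfont
Every piecewise $\CC^\infty$ shape carries smooth forces for which $\overline u_\theta$ is not even Gateaux differentiable. Let $\delta_\Gamma$ be the signed distance to $\Gamma$, and let $\eta$ be a smooth cut-off function supported near a point of $\Sigma$, with $\eta\not\equiv0$ on $\Sigma$. Define $\xi$ by $\A[\xi\otimes\nn]\nn=\nn$, where $\nn=\nabla\delta_\Gamma$. Take $u:=-\frac12\delta_\Gamma^2\eta\,\xi$ and $f:=-\dv(\A\e(u))$. Then $u$ and $\nabla u$ vanish on $\Gamma$, so $u$ solves \eqref{SP} with $\Lambda=0$. Moreover $f=\eta\nn$ on $\Gamma$.

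Suppose that $\overline u_\theta$ has a linear derivative. Since $w_\theta\in\cK$ and $\Lambda_\theta\leq0$ on $\cK$, the derivative of $w_\theta$ has zero normal trace, and that of $\Lambda_\theta$ vanishes on $\cK$. The latter is then zero, because $\cK$ spans a dense subspace by the reductions of Step~3. The classical computation for Neumann problems now shows that $u':=\overline u'(\theta)-\nabla u\,\theta$ satisfies
\[
a(u',\varphi)=\int_\Sigma\eta\,\theta_\nn\varphi_\nn,\qquad\forall\varphi\in\cH.
\]
As $u'_\nn=0$, the choice $\varphi=u'$ gives $u'=0$. Hence $\eta\theta_\nn=0$ for all $\theta\in\Theta$, which is false.
\end{myRem}

\subsection{Shape gradient of general cost functionals}\label{gradsec}

We say that $\mathcal J$ is a \textit{$\CC^1$ cost functional} at $\Omega$ if $\mathcal J(\Omega_\theta)=j(\theta,\overline u_\theta)$ for a function $j$ of class $\CC^1$ near $(0,u)$ in $\Theta\times\cH$. This covers the energy, the least-squares tracking of a smooth target displacement in $\Omega$ or on $\Gamma$, and quadratic stress criteria. The partial differentials of $j$ at $(0,u)$ are denoted by $\partial_\theta j$ and $\partial_uj$.

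\begin{myCor}[Shape gradient]\label{gradient}
Let the force be one of those in Theorem~\ref{generic}, let $\A\in\mathcal A$, and let $\Omega$ be any piecewise $\CC^{s+6}$ shape. Alternatively, assume the hypotheses of Theorem~\ref{flat} with $\capa(\Gamma_\infty)=0$. Let $\mathcal J$ be a $\CC^1$ cost functional at $\Omega$, and let $p_\Omega\in\mathcal V$ be the unique solution to the adjoint problem
\[
a(p_\Omega,\varphi)=\partial_uj(\varphi),\qquad\forall\varphi\in\mathcal V.
\]
Then $\theta\mapsto\mathcal J(\Omega_\theta)$ is strictly Fr\'echet differentiable at $0$, with
\[
\mathcal J'(\Omega)(\theta)=\partial_\theta j(\theta)+\partial_uj(\nabla\theta\,u)-a(\nabla\theta\,u,p_\Omega)+\mathcal L(\theta)(p_\Omega)+\Lambda(\nabla\theta\,p_\Omega).
\]
If moreover $\Omega$ minimizes $\mathcal J$ among the shapes $\Omega_\theta$ of the same volume, with $\theta$ small, then there is $c\in\R$ such that
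\[
\mathcal J'(\Omega)(\theta)=c\int_\Omega\dv\theta,\qquad\forall\theta\in\Theta.
\]
\end{myCor}

\begin{proof}
By Theorem~\ref{generic} or Theorem~\ref{flat}, $u$ is strictly complementary. Theorem~\ref{strict} and the chain rule give strict differentiability, with $\mathcal J'(\Omega)(\theta)=\partial_\theta j(\theta)+\partial_uj(\overline u'(\theta))$. Since $\overline u'(\theta)-\nabla\theta\,u$ belongs to $\mathcal V$,
\[
\partial_uj(\overline u'(\theta))=\partial_uj(\nabla\theta\,u)+a(\overline u'(\theta),p_\Omega)-a(\nabla\theta\,u,p_\Omega).
\]
Taking $\varphi=p_\Omega$ in \eqref{linear} yields the formula. The volume is a $\CC^1$ function of $\theta$, and its differential at $0$ is nonzero because $\Sigma\neq\emptyset$. The last assertion is therefore the Lagrange multiplier rule.
\end{proof}

\appendix
\section{Reminders}\label{reminders}

\subsection{Notions from capacity theory}\label{capacity}

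The capacity $\capa(E)$ is the infimum of $\|\zeta\|^2_{\HH^1(\R^d)}$ over the functions $\zeta$ with $\zeta\geq1$ near $E$. The following facts can be found in \cite{AH,HP,LAN}.
\begin{enumerate}
\item[(C1)] Capacity is countably subadditive, and continuous along decreasing sequences of compact sets. Points of $\R^2$ and Lipschitz curves of $\R^3$ have zero capacity. Sets of zero capacity have zero $(d-1)$-dimensional measure. If $\capa(S_i)\to0$, then there are functions $\chi_i\to0$ in $\HH^1(\R^d)$ with $0\leq\chi_i\leq1$ and $\chi_i=1$ near $S_i$. In that case $(1-\chi_i)\zeta\to\zeta$ in $\HH^1$ for every bounded $\zeta\in\HH^1$.
\item[(C2)] Every $\zeta\in\HH^1(\R^d)$ has a Borel quasi-continuous representative, which equals $\lim_{r\to0}\avg_{B_r(x)}\zeta$ at quasi every $x$. On a Lipschitz hypersurface it represents the trace. An inequality between traces which holds a.e. on a relatively open subset holds q.e. there.
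\item[(C3)] A nonnegative functional in $\HH^{-1}_{\rm loc}$ is a Radon measure. This measure does not charge sets of zero capacity, and it acts by integrating quasi-continuous representatives. Every Borel set of positive capacity contains the compact support of a probability measure in $\HH^{-1}(\R^d)$.
\item[(C4)] Let $\mathsf k(r):=1/r$ if $d=3$, and $\mathsf k(r):=1+\log_+(1/r)$ if $d=2$. For every finite measure $\varrho\geq0$, the potential $\int\mathsf k(|x-y|)\,d\varrho(y)$ is finite q.e.
\end{enumerate}

\subsection{Reminders on linear elliptic estimates}\label{elliptic}

We use the notation of Subsection~\ref{local}, with $r\leq1$. Korn's inequality in a Lipschitz epigraph \cite{NIT} gives
\begin{equation}\label{korn}
\|\nabla\varphi\|^2_{\LL^2}\leq C\,a_b(\varphi,\varphi),\qquad\forall\varphi\in X_r(x).
\end{equation}
The traction problem is therefore elliptic, and the local estimates of Agmon, Douglis and Nirenberg \cite{ADN} apply. Let $v$ be a free solution in $B_r^+(x)$ with load $F$. Below, norms are taken over $B^+_{r/2}(x)$ on the left and over $B_r^+(x)$ on the right.

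Since $d\leq3$, the $\HH^2$ estimate and the Sobolev embedding give
\begin{equation}\label{sup}
\sup|v|\leq C\big(r^{-d/2}\|v\|_{\LL^2}+r^{2-d/2}\|F\|_{\LL^2}\big).
\end{equation}
If $2\leq j\leq M$ and $F\in\CC^{j-2,1/2}$, then $v\in\CC^{j,1/2}$ on $\overline{B^+_{r/2}(x)}$. With $[\,\cdot\,]$ the H\"older seminorm of exponent $1/2$, the Schauder estimate reads
\begin{multline}\label{schauder}
\sum_{i\leq j}r^i\sup|\nabla^iv|+r^{j+1/2}[\nabla^jv]\\
\leq C\big(r^{-d/2}\|v\|_{\LL^2}+r^2\sup|F|+r^{j+1/2}[\nabla^{j-2}F]\big).
\end{multline}
When $b$ is affine, these inequalities hold for all $r>0$ by scaling. Letting $r\to\infty$ in \eqref{schauder} then gives the \textit{Liouville property}: a bounded free solution in $\R^d_+$ with zero load is constant.

\end{document}
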